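# Talagrand's inequality on arbitrary partitions after an optimal refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-dependent versions of McDiarmid's inequality split the sample space into cells and control a function around its mean on each cell. They need product cells, because conditioning on other sets destroys independence. We remove this restriction at the optimal price. For $L\ge1$, every set of probability $e^{-L}$ in a product space contains a subset of probability $e^{-O(L^2)}$ on which Talagrand's convex distance inequality holds with universal constants. Consequently, every partition into $k\ge2$ cells has a refinement of entropy $O(\log^2k)$ with this property on every cell. One refinement serves all functions with bounded differences, whatever their weights, even when the weights depend on the sample. The bounds do not depend on the dimension or the distribution, and the exponent 2 cannot be improved. We also treat arbitrarily dependent variables, strengthening a decomposition theorem of Austin, and give applications to model selection and unbounded losses.

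## 1 Introduction

Concentration inequalities turn the independence of a sample into generalization bounds. McDiarmid's inequality [2] does this for functions with bounded differences. Talagrand's convex distance inequality [3] also allows difference bounds that vary with the sample, and so covers convex statistics and unbounded losses.

Wu and Zhang [1] proposed to adapt such bounds to the distribution. They partition the sample space, give each cell its own difference bounds, and seek concentration around the conditional expectation. Their Assumption 4 allows any partition, but their Theorem 2 requires every cell to be a product set. The partitions met in learning, such as the level sets of an empirical moment or of a selection rule, seldom have this form. On a general cell of probability $e^{-L}$, variances can grow by a factor of order $L$.

We therefore ask how much more must be revealed about the sample before it concentrates as if it were independent again. It is not clear in advance that the amount is bounded as the sample size grows.

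**Main results.** Theorem 1 finds, inside any set of probability $e^{-L}$, a subset of probability $e^{-O(L^2)}$ that satisfies the convex distance inequality with universal constants. It also gives the trade-off between the size of the subset and its concentration. Theorem 2 refines any partition into such sets. If there were $k$ cells, then $k^{O(\log k)}$ new cells carry 99% of the mass. Theorem 3 gives matching lower bounds. Corollary 1 is the inequality of [1] for arbitrary partitions, and Corollary 2 treats dependent variables.

**Motivation.** The refinement is chosen before the function. After a data-dependent decision with $k$ outcomes, a single summary of $O(\log^2k)$ bits thus accounts for the effect of the decision on every regular statistic computed later, up to fluctuations of the usual size.

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes two obstacles and states our assumption. Section 5 contains the theorems and their proofs. Section 6 gives applications, and Section 7 concludes.

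## 2 Related Work

Kutin [4], Warnke [5] and Combes [6] treat one good set of probability close to 1, and Kontorovich [7] allows unbounded differences. For an arbitrary set $A$, Bobkov, Nayar and Tetali [8] proved that conditioning multiplies the subgaussian constant by at most $C\log(e/\pi(A))$, and that this factor is optimal. Convex distance inequalities for dependent variables are known under mixing or Dobrushin conditions [12, 13, 14].

The closest result is Austin's Theorem C [9], the key to his proof of the weak Pinsker property. Let $\mu$ be a law on $\Sigma^n$, with $\Sigma$ finite. Let $K$ be its total correlation, that is, its relative entropy from the product of its marginals. Given $\delta,r>0$, and $n$ large in terms of $\delta,r$ and $\Sigma$, all but $\delta$ of the mass can be partitioned into $ce^{cK}$ sets $B$ satisfying

$$\bar d(\nu,\mu_B)\le \frac{D(\nu\|\mu_B)}{\kappa n}+r\quad\text{for all }\nu. \tag{1}$$

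Here $\bar d$ is the transportation distance for the normalized Hamming metric, and $c,\kappa$ depend on $\delta,r$. Related decompositions into mixtures appear in [10, 11]. Our results differ from (1) in two ways.

■ Inequality (1) controls deviations of order $rn$ in Hamming distance. Ours hold down to the natural scale $\sqrt n$.

■ Inequality (1) concerns one metric. Ours concern the convex distance, and hence all weights at once, including weights that depend on the sample. Even exact Gaussian concentration in the Hamming metric would not imply this (Example 2).

Three ideas are taken from [9]: discarding a few coordinates, improving an entropy functional until concentration appears, and rounding at random to obtain sets. The rounding is a form of soft covering [18]. Condition 1 below is a block factorization of entropy [16], and Lemma 4 uses its duality with hypercontractivity [17]. Lemma 5 uses the entropy method [15]. The sets in Theorem 3 resemble the Gaussian threshold sets of [19].

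The main new device is a convex distance whose weights are restricted on a random set of erased coordinates (Lemma 5). It lets entropy contraction under erasure control the convex distance, even if the measure admits no single-coordinate moves.

## 3 Notations and Definitions

■ $\Omega=\prod_{i=1}^n\Omega_i$ is a product of standard Borel spaces, and $\pi=\bigotimes_i\pi_i$ is a product probability measure. We write $\mu_B=\mu(\cdot\mid B)$.

■ $C$ denotes a universal constant that may change from line to line. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

■ $H$ is Shannon entropy and $D$ is relative entropy. We use the standard facts

$$\log \mathrm E_\nu e^h=\sup_\mu\{\mathrm E_\mu h-D(\mu\|\nu)\},\qquad \mathrm E_\mu\Big|\log\frac{d\mu}{d\nu}\Big|\le D(\mu\|\nu)+1. \tag{2}$$

■ For $c\in[0,\infty)^n$, put $d_c(x,y)=\sum_ic_i1\{x_i\ne y_i\}$ and $d_c(x,U)=\min_{y\in U}d_c(x,y)$. The convex distance is $d(x,U)=\max_{\|c\|\le1}d_c(x,U)$. It depends only on which coordinate projections of $U$ contain the corresponding projection of $x$. For Borel $U$, it is therefore universally measurable, and so is a suitable choice of maximizing $c$.

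**Definition 1 (Regular function)** A measurable $f$ is *$b$-regular on $B$* if for each $x\in B$ there is $c(x)\ge0$ with $\|c(x)\|\le b$ and $f(x)-f(y)\le d_{c(x)}(x,y)$ for all $y\in B$.

**Definition 2 (Concentrated measure)** A probability measure $\mu$ is *$(s,M)$-concentrated* if, for all $a\ge0$ and all Borel $U,V$ with $\mu(U),\mu(V)\ge e^{-a}$,

$$\min_{x\in V}d(x,U)\le M\sqrt{s+a}.$$

**Note 1** Definition 2 implies $\mu(U)\,\mu\{d(\cdot,U)\ge r\}\le e^{s-r^2/M^2}$. Let $f$ be $b$-regular on a set of full measure, with $b>0$, and let $m$ be a median. Taking $U=\{f\le m\}$ and then $U=\{f\le m-br\}$ gives

$$\mu\{|f-m|\ge br\}\le4e^{s-r^2/M^2}. \tag{3}$$

**Talagrand's inequality [3]** Every product measure satisfies $\pi(U)\,\pi\{d(\cdot,U)\ge r\}\le e^{-r^2/4}$ for all $r\ge0$.

Thus product measures are $(0,\sqrt8)$-concentrated. A $b$-regular function is then subgaussian, and (2) gives, for every $\mu$,

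$$|\mathrm E_\mu f-\mathrm E_\pi f|\le Cb\sqrt{D(\mu\|\pi)}. \tag{4}$$

## 4 Limitations of Previous Inequalities on General Cells

### 4.1 Two obstacles

In both examples $\pi$ is uniform on $\{-1,1\}^n$.

**Example 1** Partition the cube by parity. No two points in one cell differ in exactly one coordinate. Every function therefore satisfies Assumption 4 of [1] with all difference bounds equal to zero.

**Note 2** No refinement of bounded size can help here. On a general cell, the difference bounds must be imposed on all pairs of points.

**Example 2** Let $A=\{x_1=\dots=x_m\}$, so that $\pi(A)=2^{1-m}$. The function $f=m^{-1/2}\sum_{i\le m}x_i$ is 2-regular on the whole cube, yet $|f-\mathrm E(f\mid A)|=\sqrt m$ on $A$.

**Note 3** Some refinement is therefore necessary. Moreover, the unweighted Hamming metric does not detect the problem. If $n\ge m^2$, a function with differences at most $n^{-1/2}$ moves by at most 1 when the first $m$ coordinates change. All such functions are subgaussian under $\pi_A$ with a universal constant.

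### 4.2 Assumption

**Assumption 1 (Hierarchy-regular)** There is a finite or countable Borel partition $\{A_j\}$ of $\Omega$ such that $f$ is $b_j$-regular on $A_j$, with $b_j>0$.

This holds with $b_j=\|c^{(j)}\|$ if $|f(x)-f(y)|\le d_{c^{(j)}}(x,y)$ on $A_j$. For product cells, the latter condition is equivalent to Assumption 4 of [1].

## 5 Extensions of McDiarmid's and Talagrand's Inequalities

We first find a measure on the given set that contracts entropy under random erasure (Lemma 1). We narrow the range of its density (Lemma 2) and round it to a set (Lemma 3). Lemmas 4 and 5 turn contraction into concentration.

In the five lemmas, $\Omega$ is finite, $\pi$ has full support, and $t\in(0,1]$ is fixed. Let $T\subset\{1,\dots,n\}$ contain each index independently with probability $t$. For a set $S$ of indices, the *fiber* through $x$ is

$$[x,S]=\{y:y_i=x_i\text{ for all }i\notin S\}.$$

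Let $\hat\mu$ be the law of $(T,[X,T])$, where $X\sim\mu$ is independent of $T$. Then

$$D(\hat\mu\|\hat\nu)=\mathrm E_\mu\mathrm E_T\log\frac{\mu[X,T]}{\nu[X,T]}.$$

For $\rho\ll\nu$ and $\rho(x)>0$, put

$$\Delta^{\rho,\nu}_S(x)=\log\frac{\rho(x)}{\nu(x)}-\log\frac{\rho[x,S]}{\nu[x,S]}.$$

A *test function* is a function $g(S,x)$ that is constant on each fiber $[x,S]$ and changes by at most 1 when one coordinate of $x$ changes. We write $\bar g(x)=\mathrm E_Tg(T,x)$.

**Condition 1 (Entropy contraction)** A probability measure $\nu$ is *$\theta$-contracting* if $D(\hat\mu\|\hat\nu)\le(1-\theta t)D(\mu\|\nu)$ for all $\mu\ll\nu$.

The measure $\pi$ is 1-contracting, which is Shearer's inequality. Indeed, the chain rule writes $D(\mu\|\pi)$ as a sum of $n$ conditional divergences. By convexity, the divergence of the marginal on $T^c$ is at most the sum of the terms indexed by $T^c$.

**Lemma 1** Let $\nu$ be $\theta$-contracting, let $0<\theta'<\theta\le1$, and let $\nu(G)\ge e^{-\ell}$. There is a $\theta'$-contracting $\rho\ll\nu$, supported in $G$, such that

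$$D(\rho\|\nu)\le\frac{\ell}{(\theta-\theta')t},\qquad \mathrm E_T\Delta_T^{\rho,\nu}(x)\le\ell+\theta't\log\frac{\rho(x)}{\nu(x)}\quad\text{whenever }\rho(x)>0.$$

**Proof** Let $\rho$ minimize the continuous functional

$$J(\mu)=(1-\theta't)D(\mu\|\nu)-D(\hat\mu\|\hat\nu)$$

over probability measures $\mu\ll\nu$ supported in $G$. The first bound follows from

$$(\theta-\theta')t\,D(\rho\|\nu)\le J(\rho)\le J(\nu_G)\le\ell.$$

Put $h=\mathrm E_T\Delta_T^{\rho,\nu}-\theta't\log(\rho/\nu)$. For $\mu\ll\rho$ we have

$$J(\mu)=(1-\theta't)D(\mu\|\rho)-D(\hat\mu\|\hat\rho)+\mathrm E_\mu h.$$

The measure $\rho$ is an interior point of the simplex of measures on its support, and both divergences have zero derivative there. By minimality, $h$ is constant on that support, with value $J(\rho)\le\ell$. This is the second bound. The inequality $J(\mu)\ge J(\rho)$ now says that $\rho$ is $\theta'$-contracting. ∎

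**Lemma 2** Let $\pi(A)\ge e^{-L}$ with $L\ge1/t$. There are a $\frac14$-contracting $\nu$, a set $G\subset A$ with $\nu(G)\ge e^{-21}$, and a number $u\le C_1L/t$, such that every $x\in G$ satisfies

$$u-\frac1t\le\log\frac{\nu(x)}{\pi(x)}\le u,\qquad \mathrm E_T|\Delta_T^{\nu,\pi}(x)|\le C_1L. \tag{5}$$

Here $C_1$ is universal.

**Proof** We construct $\theta_j$-contracting measures $\nu_j$ and decreasing sets $G_j$ such that $\nu_j(G_j)\ge e^{-\ell_j}$ and $\log(\nu_j/\pi)$ varies by at most $1/t$ on $G_j$. Start with $\nu_0=\pi$, $G_0=A$, $\ell_0=L$ and $\theta_0=1$.

Put $\eta_0=1/2$, and $\eta_j=1/\ell_j$ for $j\ge1$. Put $R_j=\ell_j/\eta_j\ge2$ and $\theta_{j+1}=\theta_j-\eta_j$. Lemma 1 gives a $\theta_{j+1}$-contracting $\nu_{j+1}$ on $G_j$ with $D(\nu_{j+1}\|\nu_j)\le R_j/t$. By (2) and Markov's inequality,

$$|\log(\nu_{j+1}/\nu_j)|\le4R_j/t$$

on a subset of $G_j$ of $\nu_{j+1}$-measure at least $1/2$. On this subset, the range of $\log(\nu_{j+1}/\pi)$ is covered by at most $8R_j+2\le9R_j$ intervals of length $1/t$. Let $G_{j+1}$ be the part belonging to the most likely interval, and take $\ell_{j+1}=\log(18R_j)$. On $G_{j+1}$, Lemma 1 also gives $\mathrm E_T\Delta_T^{\nu_{j+1},\nu_j}\le5R_j$.

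Stop at the first $N\ge1$ with $\ell_N\le20$. For $1\le j<N$ we have $\ell_{j+1}=\log(18\ell_j^2)\le\ell_j/2$. Hence the process stops, and

$$\sum_{1\le j<N}\eta_j\le\frac1{10},\qquad \sum_{j<N}R_j\le2L+2\log^2(36L)\le CL.$$

In particular, all $\theta_j$ exceed $1/4$. Let $\nu=\nu_N$. Logarithmic ratios and the quantities $\Delta$ add along the sequence. So on $G_N$ we have $\log(\nu/\pi)\le CL/t$ and $\mathrm E_T\Delta_T^{\nu,\pi}\le CL$. Let $u$ be the maximum of $\log(\nu/\pi)$ on $G_N$.

Finally, for every $S$,

$$\mathrm E_\nu e^{-\Delta_S^{\nu,\pi}}\le\sum_x\pi(x)\frac{\nu[x,S]}{\pi[x,S]}=1.$$

Thus the negative part satisfies $\mathrm E_\nu\mathrm E_T(\Delta_T^{\nu,\pi})_-\le1$. Obtain $G$ by deleting from $G_N$ the points where $\mathrm E_T(\Delta_T^{\nu,\pi})_->2e^{20}$. This removes mass at most $e^{-20}/2$, and (5) follows. ∎

**Lemma 3** In Lemma 2, suppose also that $\pi(x)\le e^{-C_2L/t}$ for all $x\in A$, where $C_2=8(C_1+1)$. Then there is $B\subset G$ with $\pi(B)\ge e^{-u-22}$ such that, for every test function $g$ and real $r$,

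$$\pi_B\big\{x:\mathrm P_T(g(T,x)\ge r)\ge\tfrac34\big\}\le C\,\hat\nu\{g\ge r-2\}. \tag{6}$$

**Proof** *Step 1: each point is a small part of a random fiber.* Fix $x\in G$, write $\Delta_S=\Delta_S^{\nu,\pi}(x)$, and put

$$\iota(S)=\sum_{i\in S}\log\frac1{\pi_i(x_i)},\qquad \tau=\mathrm E\,\iota(T)\ge C_2L.$$

Choose an index $I$, independently of $T$, with probabilities proportional to $\iota(\{i\})$. The set $T^*=T\cup\{I\}$ has law $\mathrm P(T^*=S)=\mathrm P(T=S)\,\iota(S)/\tau$. By (5),

$$\mathrm P\big(\iota(T^*)<2/t\big)\le\frac{2L}{\tau},\qquad \mathrm P\big(\iota(T^*)<2\Delta_{T^*}\big)\le\frac{2C_1L}{\tau}.$$

Since $\log(\nu[x,S]/\nu(x))=\iota(S)-\Delta_S$, with probability at least $3/4$ we have

$$\nu(x)\le e^{-1/t}\,\nu[x,T^*]. \tag{7}$$

Draw $Y$ from $\nu$ conditioned on $[x,T^*]$. Let $\kappa_x(S,y)$ be the probability that $T=S$, $Y=y$ and (7) holds. The measure $\kappa_x$ has mass at least $3/4$. By (5) and (7),

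$$e^u\pi(x)\kappa_x(S,y)\le e^{1/t}\nu(x)\kappa_x(S,y)\le\mathrm P(T=S)\,\nu(y). \tag{8}$$

On the support of $\kappa_x$, the points $x,y$ differ in at most one coordinate outside $S$. Hence $|g(S,x)-g(S,y)|\le1$ there, for every test function $g$.

*Step 2: rounding.* Put each $x\in G$ into a set $B_0$ independently with probability $e^{-u}\nu(x)/\pi(x)$. Define

$$N(S,y)=\sum_{x\in B_0}e^u\pi(x)\kappa_x(S,y),\qquad \Lambda(S,y)=\sum_{x\in G}\nu(x)\kappa_x(S,y)+\mathrm P(T=S)\nu(y).$$

By (8), $\mathrm E(N(S,y)\mid x\in B_0)\le\Lambda(S,y)$. Given $x\in B_0$, the quantity $\kappa_x\{N>8\Lambda\}$ therefore has mean at most $1/8$. Let

$$B=\big\{x\in B_0:\kappa_x\{N>8\Lambda\}\le\tfrac14\big\}.$$

Then $\mathrm P(x\in B\mid x\in B_0)\ge1/2$, so $e^u\pi(B)$ has mean at least $\nu(G)/2$. Fix an outcome with $e^u\pi(B)\ge e^{-22}$.

Let $W\subset B$ be the set on the left of (6). For $x\in W$,

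$$\kappa_x\{N\le8\Lambda,\ g\ge r-1\}\ge\tfrac34-\tfrac14-\tfrac14=\tfrac14.$$

Multiply by $e^u\pi(x)$ and sum over $W$ to obtain

$$\tfrac14e^u\pi(W)\le8\,\Lambda\{g\ge r-1\}\le16\,\hat\nu\{g\ge r-2\}.$$

The last step holds because each of the two parts of $\Lambda$ gives $\{g\ge r-1\}$ mass at most $\hat\nu\{g\ge r-2\}$. This proves (6). ∎

**Lemma 4** Let $\nu$ be $\frac14$-contracting. Suppose a test function $g$ satisfies

$$\log\mathrm E_Te^{\lambda(g(T,x)-\bar g(x))}\le3t\lambda^2\quad\text{for all }x\text{ and all }|\lambda|\le\beta. \tag{9}$$

Then $\log\mathrm E_{\hat\nu}e^{\lambda(g-\mathrm E_{\hat\nu}g)}\le12\lambda^2$ for $|\lambda|\le\beta$.

**Proof** Put $q=1-t/4$ and $\psi(\lambda)=\log\mathrm E_{\hat\nu}e^{\lambda g}$. For $\mu\ll\nu$, (2) and contraction give

$$q\lambda\,\mathrm E_\mu\bar g=\mathrm E_{\hat\mu}(q\lambda g)\le\psi(q\lambda)+qD(\mu\|\nu).$$

Optimizing over $\mu$ gives $\log\mathrm E_\nu e^{\lambda\bar g}\le\psi(q\lambda)/q$. Together with (9), this yields $\psi(\lambda)\le\psi(q\lambda)/q+3t\lambda^2$. By iteration,

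$$\psi(\lambda)\le q^{-j}\psi(q^j\lambda)+3t\lambda^2\sum_{i<j}q^i.$$

As $j\to\infty$, the right side tends to $\lambda\mathrm E_{\hat\nu}g+12\lambda^2$. ∎

The factor $t$ in (9) is essential. The convex distance does not provide it, because its optimal weights may sit on the erased coordinates. The next lemma forbids such weights at little cost.

**Lemma 5** Let $U\ne\emptyset$ and $\beta\ge1$. Define

$$\mathcal C_S=\Big\{c\in[0,1/\beta]^n:\sum_{i\notin S}c_i^2+\frac1t\sum_{i\in S}c_i^2\le1\Big\},\qquad f_S(x)=\max_{c\in\mathcal C_S}d_c(x,U),$$

and let $g(S,x)=\mathrm E_\pi(f_S\mid[x,S])$. Then:

(a) $g$ is a test function, it satisfies (9), and $\mathrm{Var}_T\,g(T,x)\le t$ for all $x$.

(b) $\mathrm E_Tf_T(x)\ge(d(x,U)-\beta)/\sqrt2$ for all $x$.

(c) For every $\mu$, with $\mathcal D=D(\mu\|\pi)-D(\hat\mu\|\hat\pi)$,

$$|\mathrm E_\mu\bar g-\mathrm E_\mu\mathrm E_Tf_T|\le C\sqrt{t\min\{\mathcal D,tn\}}.$$

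**Proof** (a) All weights are at most 1, so $g$ is a test function. Fix $x$ and write $g(S)=g(S,x)$. Let $X'\sim\pi$, and let $x^S$ equal $X'$ on $S$ and $x$ elsewhere. Then $g(S)=\mathrm Ef_S(x^S)$.

Let $c\in\mathcal C_S$ attain $f_S(x^S)$, and let $S'=S\triangle\{i\}$. Setting $c_i$ to zero gives a vector $c'\in\mathcal C_{S'}$, and

$$f_{S'}(x^{S'})\ge d_{c'}(x^{S'},U)=d_{c'}(x^S,U)\ge f_S(x^S)-c_i.$$

Hence $g(S)-g(S')\le\mathrm Ec_i$. By convexity, $\mathrm Ec\in\mathcal C_S$.

Write $g=g(T)$, and let $g^i$ be its value after the membership of $i$ in $T$ is resampled. We have shown that $|g-g^i|\le1/\beta$ and

$$\sum_i\mathrm E\big((g-g^i)_+^2\mid T=S\big)\le t\sum_{i\notin S}(\mathrm Ec_i)^2+\sum_{i\in S}(\mathrm Ec_i)^2\le t.$$

The Efron–Stein inequality gives the variance bound. Now let $|\lambda|\le\beta$, and write $\mathrm{Ent}(F)=\mathrm E(F\log F)-\mathrm EF\log\mathrm EF$. Tensorization of entropy and the bound $\mathrm{Ent}(e^h)\le\mathrm{Cov}(h,e^h)$ give

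$$\mathrm{Ent}(e^{\lambda g})\le\sum_i\mathrm E\big[\lambda(g-g^i)(e^{\lambda g}-e^{\lambda g^i})1\{g>g^i\}\big]\le e\lambda^2\sum_i\mathrm E\big[(g-g^i)_+^2e^{\lambda g}\big]\le3t\lambda^2\,\mathrm Ee^{\lambda g}.$$

Thus $\lambda^{-1}\log\mathrm Ee^{\lambda g}$ has derivative at most $3t$. Integrating from zero gives (9).

(b) Take $c$ attaining $d(x,U)$, and set to zero its entries larger than $1/\beta$. These entries sum to at most $\beta$, so the resulting $c'$ has $d_{c'}(x,U)\ge d(x,U)-\beta$. Put $Q(S)=1+t^{-1}\sum_{i\in S}c_i'^2$. Then $c'/\sqrt{Q(S)}\in\mathcal C_S$ and $\mathrm EQ(T)\le2$. Jensen's inequality gives $\mathrm EQ(T)^{-1/2}\ge2^{-1/2}$, which proves (b).

(c) On a fiber $F=[x,S]$, the measure $\pi_F$ is a product and $f_S$ is $\sqrt t$-regular. In particular, the oscillation of $f_S$ on $F$ is at most $\sqrt{t|S|}$. By (4),

$$|\mathrm E_{\mu_F}f_S-\mathrm E_{\pi_F}f_S|\le C\sqrt{t\min\{D(\mu_F\|\pi_F),|S|\}}.$$

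Under $\hat\mu$, the two quantities in the minimum have means $\mathcal D$ (by the chain rule) and $tn$. Jensen's inequality finishes the proof. ∎

We now return to general $\Omega$.

**Theorem 1** Let $\pi(A)\ge e^{-L}$ with $L\ge1$, and let $1/L\le t\le1$. There is a Borel set $B\subset A$ with $\pi(B)\ge e^{-CL/t}$ such that $\pi_B$ is $(s,C)$-concentrated, where

$$s=1+t\min\{L,tn\}.$$

In particular, $t=1/L$ gives a set with $\pi(B)\ge e^{-CL^2}$ and

$$\pi_B(U)\,\pi_B\{d(\cdot,U)\ge r\}\le e^{1-r^2/C}\quad\text{for all Borel }U\text{ and all }r\ge0.$$

**Proof** *Finite spaces.* Discard symbols of probability zero. If some $x\in A$ has $\pi(x)>e^{-C_2L/t}$, take $B=\{x\}$. Otherwise take $\nu,u,B$ from Lemmas 2 and 3. Then $B$ has the required size.

Let $\pi_B(U),\pi_B(V)\ge e^{-a}$, where we may assume $U,V\subset B$. Take $g$ from Lemma 5 with $\beta=\sqrt{1+a}$, and put $g_0=\mathrm E_{\hat\nu}g$. By Chebyshev's inequality, $\mathrm P_T(|g(T,x)-\bar g(x)|\le2)\ge3/4$ for every $x$. Apply Lemma 3 to $\pm(g-g_0)$, and then Lemma 4, to obtain

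$$\pi_B\{|\bar g-g_0|\ge r\}\le C\exp\big(12\beta^2-\beta(r-4)\big).$$

For $W\in\{U,V\}$ we have $\pi_W\le e^{\beta^2}\pi_B$. Hence $\pi_W\{|\bar g-g_0|\ge r\}\le Ce^{17\beta^2-\beta r}$, and so $\mathrm E_{\pi_W}|\bar g-g_0|\le C\beta$. Therefore

$$\mathrm E_{\pi_V}\bar g-\mathrm E_{\pi_U}\bar g\le C\beta. \tag{10}$$

Next let $\mu=\pi_W$. Then $D(\mu\|\pi)\le a+u+22$, while (5) gives

$$D(\hat\mu\|\hat\pi)=D(\hat\mu\|\hat\nu)+\mathrm E_\mu\Big(\log\frac\nu\pi-\mathrm E_T\Delta_T^{\nu,\pi}\Big)\ge u-\frac1t-C_1L.$$

So $\mathcal D\le a+CL$, and the error in Lemma 5(c) is at most $C\sqrt{s+a}$. Every $f_S$ vanishes on $U$. Using this on $U$ and Lemma 5(b) on $V$, we get

$$\mathrm E_{\pi_U}\bar g\le C\sqrt{s+a},\qquad \mathrm E_{\pi_V}\bar g\ge\frac{\min_{x\in V}d(x,U)-\beta}{\sqrt2}-C\sqrt{s+a}.$$

Together with (10), this proves the finite case.

*General spaces.* Choose finite partitions of the factors, and a union $A'$ of the resulting boxes, with $\pi(A\triangle A')\le\eta$. For small $\eta$ we have $\pi(A')\ge e^{-2L}$. Apply the finite case to the product space of boxes. It gives a union of boxes $B'\subset A'$ with $\pi(B')\ge e^{-CL/t}$. This bound does not involve $\eta$, so we may choose $\eta$ such that $B=B'\cap A$ has at least half the measure of $B'$.

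Let $U,V\subset B$ have $\pi_B$-measure at least $e^{-a}$. Let $\mathcal U$ consist of the boxes of $B'$ in which $U$ has density at least $e^{-a}/4$, and define $\mathcal V$ likewise. Both families have $\pi_{B'}$-measure at least $e^{-a}/4$. Let $c(x)$ attain $d(x,U)$. For $v\in\mathcal V$, let $\bar c(v)$ be the mean of $c$ on $V\cap v$, so that $\|\bar c(v)\|\le1$. The finite case gives $v\in\mathcal V$ and $w\in\mathcal U$ with

$$\sum_{i\notin I}\bar c_i(v)\le C\sqrt{s+a},$$

where $I$ is the set of coordinates in which $v$ and $w$ have the same side.

By Markov's inequality, $\sum_{i\notin I}c_i(x)\le2C\sqrt{s+a}$ on at least half of $V\cap v$. Project this half, and also $U\cap w$, onto the coordinates in $I$. Both projections have measure at least $e^{-a}/8$ for the normalized product measure on the common sides. Talagrand's inequality gives $x$ in this half and $y\in U\cap w$ with

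$$\sum_{i\in I}c_i(x)1\{x_i\ne y_i\}\le\sqrt{8(a+\log8)}.$$

Thus $d(x,U)\le d_{c(x)}(x,y)\le C\sqrt{s+a}$. ∎

**Theorem 2** Let $\{A_j\}$ be a finite or countable Borel partition, with $p_j=\pi(A_j)$. Up to a null set, it has a countable refinement $\mathcal B$ such that $\pi_B$ is $(1,C)$-concentrated for every $B\in\mathcal B$, and

$$H(\mathcal B)\le C\sum_jp_j\log^2(e/p_j).$$

If there are $k$ original cells, then $H(\mathcal B)\le C\log^2(ek)$. In that case, for each $\delta\in(0,1)$, at most $\exp(C\log^2(ek/\delta))$ cells of $\mathcal B$ suffice to carry mass $1-\delta$.

**Proof** Apply Theorem 1 repeatedly, with $t=1/L$, to what remains of $A_j$. When the remainder has measure $z$, the next cell $B$ satisfies $\log(1/\pi(B))\le C\log^2(e/z)$. The measure of the remainder therefore tends to zero. Since $\log^2(e/z)$ is decreasing on $(0,1]$,

$$\sum_{B\subset A_j}\pi(B)\log\frac1{\pi(B)}\le C\int_0^{p_j}\log^2(e/z)\,dz\le5Cp_j\log^2(e/p_j).$$

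The bound for $k$ cells follows from the concavity of $y\mapsto\log^2(ey)$ on $[1,\infty)$. Finally, each remainder falls to $\delta/k$ within $\exp(C\log^2(ek/\delta))$ steps. ∎

**Theorem 3** Let $s,M\ge1$ and $r=M\sqrt{s+2}$. Let $L\ge11r^2$ and $m=\lfloor\exp(L^2/(32r^2))\rfloor$. For every sufficiently large power of two $n$, the following hold for the uniform measure $\pi$ on $\{-1,1\}^n$.

(a) There is a set $A$ with $\pi(A)\ge e^{-L}$ such that $\pi(B)<3/m$ whenever $B\subset A$ and $\pi_B$ is $(s,M)$-concentrated.

(b) If $k\ge e^L+1$, there is a partition into at most $k$ cells with the following property. In every refinement into $(s,M)$-concentrated cells, the cells of measure below $3/m$ carry mass at least $1-1/e$.

**Proof** (a) Choose orthogonal vectors $w_1,\dots,w_m\in\{-1,1\}^n$, and put $\xi_j(x)=\langle w_j,x\rangle/\sqrt n$. By the central limit theorem, $(\xi_j)_{j\le m}$ converges in law to a standard Gaussian vector. Let $\bar\Phi$ be the Gaussian tail function, and define $v$ by $\bar\Phi(v)=1/m$. Then $0\le v\le\sqrt{2\log m}\le L/(4r)$. Put

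$$F_j=\{\xi_j>v+2r,\ \xi_l\le v\text{ for all }l\ne j\},\qquad A=\bigcup_jF_j.$$

The Gaussian hazard rate at $z\ge0$ is at most $z+1$. Hence

$$\lim_n\pi(A)=m\bar\Phi(v+2r)(1-1/m)^{m-1}\ge e^{-1-2r(v+r+1)}\ge e^{-L/2-5r^2}>e^{-L}.$$

Also $\pi(F_j)\le1/m$ for large $n$. Changing one coordinate moves $\xi_j$ by $2/\sqrt n$, so distinct sets $F_j$ are at Hamming distance at least $r\sqrt n$.

Suppose $B\subset A$ and $\pi(B)\ge3/m$. Each $B\cap F_j$ has $\pi_B$-measure at most $1/3$. These sets can therefore be grouped into two unions $U,V$, each of $\pi_B$-measure at least $1/3$. Equal weights give $d(x,U)\ge r>M\sqrt{s+\log3}$ on $V$. So $\pi_B$ is not $(s,M)$-concentrated.

(b) Multiply $A$ coordinatewise by $k-1$ independent uniform sign vectors. The expected measure left uncovered is at most $(1-e^{-L})^{k-1}\le1/e$. Fix a choice attaining this bound, make the copies disjoint, and take the uncovered set as the last cell. Then apply (a) to each copy. ∎

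**Corollary 1** Let $\mathcal B$ be the refinement in Theorem 2. Every $f$ satisfying Assumption 1 for $\{A_j\}$ obeys, for all $r\ge0$,

$$\pi\{|f-\mathrm E(f\mid\mathcal B)|\ge r\}\le2\sum_j\pi(A_j)\exp\Big(-\frac{r^2}{Cb_j^2}\Big).$$

**Proof** On a cell $B\subset A_j$, the function $f$ is bounded and satisfies (3) with $s=1$ and $b=b_j$. Its mean is therefore within $Cb_j$ of its median. After enlarging $C$, we get $\pi_B\{|f-\mathrm E(f\mid B)|\ge r\}\le2e^{-r^2/(Cb_j^2)}$. Now sum over the cells. ∎

**Corollary 2** Let $\mu$ be any law on $\Omega$ with total correlation $K<\infty$. Let $\delta\in(0,1)$, $L\ge6(K+1)/\delta$ and $1/L\le t\le1$. There are at most $e^{CL/t}$ disjoint sets $B$, of total mass at least $1-\delta$, such that each $\mu_B$ is $(s,C)$-concentrated, with $s$ as in Theorem 1. In particular, $\exp(C(K+1)^2/\delta^2)$ sets suffice for the convex distance inequality with universal constants.

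**Proof** Let $\pi$ be the product of the marginals, $h=\log(d\mu/d\pi)$ and $\ell=2(K+1)/\delta$. By (2), $\mu\{|h|>\ell\}\le\delta/2$. Any remainder of mass above $\delta$ therefore contains a set $A$ on which $|h|\le\ell$ and $h$ varies by at most 1, with

$$\mu(A)\ge\frac{\delta}{2(2\ell+1)}\ge e^{-2\ell}.$$

Then $\pi(A)\ge e^{-3\ell}\ge e^{-L}$. The set $B\subset A$ from Theorem 1 has $\mu(B)\ge e^{-\ell-CL/t}$ and $\mu_B\le e\,\pi_B$. So $\mu_B$ is $(s,C)$-concentrated for a larger $C$. Remove $B$ and repeat. ∎

**Note 4** These results compare with the lower bounds and with earlier work as follows.

■ Fix $M$. With $s=1+tL$, Theorem 3(a) shows that the exponent $L/t$ in Theorem 1 is optimal in high dimension whenever $t$ is below a constant. With $s=1$ and $L=\log(k-1)$, part (b) shows that entropy $\Omega(\log^2k)$ is necessary, and that $k^{\Omega(\log k)}$ cells are needed to carry even half of the mass.

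■ Corollary 2 contains Austin's Theorem C. By (2), (3) and Kantorovich duality, its cells satisfy $\bar d(\nu,\mu_B)\le C\sqrt{(s+D(\nu\|\mu_B))/n}$. For $r\le1$, take $t$ to be a small multiple of $r$ and $L=\max\{6(K+1)/\delta,1/t\}$. Since $s\le1+t^2n$, this gives (1) with $\kappa=r/C$ for all $n\ge C/r^2$. Austin left open whether the threshold for $n$ must depend on the alphabet. It need not.

■ Corollary 1 has the form of Theorem 2 of [1], with no restriction on the cells. It does not keep the sharp constant 2 in the exponent. Our constants are large, and we have not optimized them.

## 6 Applications in Statistical Learning Theory

In the first two examples, $\mathbf z=(z_1,\dots,z_n)$ is an independent sample. We let $J(\mathbf z)\in\{1,\dots,k\}$ be any measurable decision, such as the choice of a model.

**Example 3** Let $\mathcal B$ refine the level sets of $J$ as in Theorem 2. For each cell, choose any algorithm with loss in $[0,1]$ such that replacing $z_i$ changes the loss at every test point by at most $\gamma_i$. As in [20], its generalization gap $f$ has differences at most $2\gamma_i+1/n$. On every cell, with conditional probability at least $1-\delta$,

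$$|f-\mathrm E(f\mid\mathcal B)|\le C\big(\|\gamma\|+n^{-1/2}\big)\sqrt{\log(2/\delta)}.$$

No $\log k$ appears, and $\mathcal B$ depends on neither the algorithms nor $\gamma$.

**Example 4** Suppose $0\le Q(h,z)\le q(z)<\infty$ for $h$ in a countable class $\mathcal H$. We assume no moments of $q$. Let $v(\mathbf z)$ be the least number $4^j$, $j\ge0$, that is at least $n^{-1}\sum_iq(z_i)^2$. Let $\mathcal B$ refine the level sets of $(J,v)$ as in Theorem 2. For a bounded function $R$ on $\mathcal H$, put

$$f(\mathbf z)=\inf_{h\in\mathcal H}\Big(\frac1n\sum_iQ(h,z_i)-R(h)\Big).$$

If $R=0$, this is the least training error. If the risks are bounded and $R$ is the risk, then $-f$ is the uniform generalization gap. We have $f(\mathbf z)-f(\mathbf z')\le n^{-1}\sum_iq(z_i)1\{z_i\ne z_i'\}$, so Corollary 1 gives

$$\mathrm P\{|f-\mathrm E(f\mid\mathcal B)|\ge r\}\le2\sum_{j\ge0}\mathrm P(v=4^j)\exp\Big(-\frac{nr^2}{C4^j}\Big).$$

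The same $\mathcal B$ serves every class with envelope $q$. The weights here depend on the sample, which is why the convex distance is needed.

**Example 5** A convex 1-Lipschitz function on $\mathbb R^n$ is 1-regular on $[0,1]^n$, with the absolute values of a subgradient as weights. Consider a random data matrix with entries in $[0,1]$, arbitrarily dependent, and with total correlation $K$. By Corollary 2, all but $\delta$ of its law splits into $\exp(C(K+1)^2/\delta^2)$ sets. On each set, the operator norm and every other such convex statistic have subgaussian fluctuations of constant size.

**Note 5** These bounds do not remove selection bias. They show that it is contained in $\mathrm E(f\mid\mathcal B)$, a function of one summary that is common to all the statistics.

## 7 Conclusion

Concentration around conditional expectations does not require a product partition. Any partition into $k$ cells can be refined so that Talagrand's convex distance inequality holds on every cell, and the entropy needed is $\Theta(\log^2k)$ in the worst case, independently of the dimension. Our construction solves nonconvex optimization problems over measures and gives no efficient algorithm. It remains open whether the refinement can be computed efficiently for natural selection rules, and how close the constant in the exponent can come to its value for product measures.
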